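\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}
\title{A short proof of the convergence rate\\ of stochastic $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tang and Monteleoni that online and mini-batch $k$-means, started anywhere in the convex hull of the data, converge to a stationary clustering at rate $O(\frac1t)$.
The proof follows a single number, the $k$-means cost.
A finite dataset has finitely many clusterings, so their costs form a finite set of levels. The cost converges to one of these levels, and one exponential-moment recursion gives the rate.
No neighborhoods of attraction, escape probabilities, or separate global and local phases are needed.
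The argument also removes the theorem's margin assumption and weakens its conditions on the learning rate.
\end{abstract}

\section{Introduction}
Online $k$-means \cite{BB} and mini-batch $k$-means \cite{Sculley} replace each full pass of Lloyd's algorithm by an update from a small random sample. Together they are called stochastic $k$-means. Tang and Monteleoni \cite{TM} gave the first convergence rate for this method, through a detailed study of its behavior near stationary points. How much of that geometry does the rate depend on? We show that it is enough to know that the number of clusterings is finite.

Let $X\subset\mathbb R^d$ consist of $n$ points. A clustering $A=(A_1,\dots,A_k)$ partitions $X$ into $k$ clusters, some of which may be empty. For centroids $C=(c_1,\dots,c_k)$, put
\[
\phi(C,A):=\sum_r\sum_{x\in A_r}\|x-c_r\|^2,
\]
and let $\phi(C):=\min_A\phi(C,A)$ and $\phi(A):=\min_C\phi(C,A)$.
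The first minimum is attained by the clustering \emph{induced} by $C$, which sends each point to a nearest centroid. Ties are broken by any fixed rule. The second minimum is attained by the cluster means.

Stochastic $k$-means starts from seeds $C^0\subset conv(X)$. Given $C^t$, with induced clustering $A^t$, it draws $m$ points of $X$ uniformly with replacement and sets
\[
c_r^{t+1}:=c_r^t+\eta_{t+1}(\hat c_r-c_r^t),
\qquad\text{where}\quad \eta_t:=\frac{c'}{t+t_o}.
\]
Here $\hat c_r$ is the mean of the sampled points that lie in $A_r^t$, and $\hat c_r:=c_r^t$ if there are none.

\paragraph{Notation:}
We write $n_r=|A_r|$ and $\bar A_r$ for the mean of $A_r$. Sums involving means omit empty clusters. We abbreviate $\phi^t:=\phi(C^t)$ and $N_t:=t+t_o$. The history up to time $t$ is $F_t$, and $E[Y;H]$ means $E[Y1_H]$. Let $D>0$ be the diameter of $X$, and set
\[
K:=nD^2,\qquad p:=1-(1-\tfrac1n)^m .
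\]
A batch meets any given nonempty cluster with probability at least $p$. The smallest and largest costs of centroids in $conv(X)$ are $\phi_{opt}$ and $\phi_{\max}\le K$.

\section{Related work and our contributions}
The result we reprove is Theorem 1 of \cite{TM}. It assumes that no stationary clustering has ties (Assumption A, recalled in Section \ref{sec:levels}), and derives from this a radius of attraction $r_{\min}>0$. Given $0<\delta<\frac1e$, it requires\footnote{The exponent $-4m/5n$ is printed without its minus sign in Theorem 1 of \cite{TM}. The condition comes from their Theorem 3, which determines the sign.}
\begin{equation}\label{eq:TM}
\begin{gathered}
c'>\max\Big\{\frac{\phi_{\max}}{(1-e^{-m/n})\,r_{\min}\phi_{opt}},\ \frac1{1-e^{-4m/5n}}\Big\},\\
t_o\ge768(c')^2\Big(1+\frac1{r_{\min}}\Big)^2n^2\ln^2\frac1\delta .
\end{gathered}
\end{equation}
It concludes that there are events $G(A^*)$, indexed by stationary clusterings and of total probability at least $1-\delta$, such that
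$E[\phi^t-\phi(A^*)\mid G(A^*)]=O(\frac1t)$.

The only proofs we know are those in the versions of that work \cite{TM,TM2}. The proof in \cite{TM} takes more than a dozen lemmas. It constructs neighborhoods of attraction, shows that one of them is reached, bounds the probability of leaving it, and joins a rate for the global phase to a rate for the local phase.

\paragraph{Other analyses of stochastic $k$-means}
So, Mahajan and Dasgupta \cite{SMD} prove asymptotic convergence, without a rate, for data drawn from a density. Schwartzman \cite{Sch} bounds the running time of mini-batch $k$-means under early stopping. Atenas et al.\ \cite{AJPT} obtain rates for a class of nonsmooth problems that includes quantization, using a line search and growing samples. These results do not yield the theorem above.

\paragraph{Stochastic optimization under \L ojasiewicz inequalities}
Our tools come from this literature. Lemma \ref{lm:level} is a local Polyak--\L ojasiewicz inequality; Li and Pong \cite{LP} prove such inequalities for minima of finitely many quadratics in much greater generality. The first part of Lemma \ref{lm:step} is essentially the descent inequality of \cite{TM}, and Lemma \ref{lm:limit} is the supermartingale argument of Robbins and Siegmund \cite{RS}.
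Working near a limiting value of the objective, and deducing convergence of the iterates from a rate for the objective, follows Tadi\'c \cite{Tadic} and Dereich and Kassing \cite{DK}, who treat smooth functions.
Lemma \ref{lm:rate} adapts the moment generating function recursion of Harvey et al.\ \cite{HLPR} to a process that may be negative and contracts only below a threshold. Exponential moments on nested events also appear in \cite{BDF,TM}.

\paragraph{Our contributions}
We combine these tools into a proof with four short lemmas, given in full in Appendix A. Beyond elementary probability, it uses only Hoeffding's lemma and martingale convergence. It applies to every finite dataset, and it replaces \eqref{eq:TM} by
\begin{equation}\label{eq:ours}
c'>\frac1{2p},\qquad t_o\ge c'.
\end{equation}
Since $p\ge1-e^{-m/n}\ge1-e^{-4m/5n}$, condition \eqref{eq:TM} gives $c'>1/p\ge1$ and $t_o\ge c'$. So \eqref{eq:TM} implies \eqref{eq:ours}, and our Theorem \ref{thm:main} contains Theorem 1 of \cite{TM}. We do not revisit the separate seeding guarantee of \cite{TM} for clusterable data.

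\section{Revisiting the $k$-means cost: stationary clusterings and levels}\label{sec:levels}
This section contains all the deterministic facts that the main proof needs.

\subsection{Stationary clusterings}
\begin{defn}[Stationary clusterings]
A clustering is stationary if each point is at least as close to the mean of its own cluster as to the mean of any other nonempty cluster.
\end{defn}
This is the general definition in the appendix of \cite{TM}, which permits ties and fewer than $k$ nonempty clusters. Their \textbf{Assumption A} says that all these inequalities are strict in every stationary clustering. In stating results, we identify clusterings that have the same nonempty clusters.

\subsection{Levels and the gap}
Expanding squares about the cluster means gives
\begin{equation}\label{eq:centroid}
\phi(C,A)=\phi(A)+\sum_rn_r\|c_r-\bar A_r\|^2 .
\end{equation}
\begin{defn}[Levels and gap]
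A level is a number of the form $\phi(A)$. There are finitely many, so we can fix $\gamma>0$ such that distinct levels differ by at least $\gamma$. If $C$ induces $A$, the gap of $C$ is
\[
g(C):=\phi(C)-\phi(A)=\sum_rn_r\|c_r-\bar A_r\|^2 .
\]
We write $g_t:=g(C^t)$.
\end{defn}

\begin{lm}\label{lm:level}
If $v$ is a level and $\phi(C)<v+\gamma$, then $g(C)\ge\phi(C)-v$. If also $\phi(C)>v-\gamma/2$, then either $g(C)=\phi(C)-v$ or $g(C)>\gamma/2$.
\end{lm}

\paragraph{Remark:}
Lemma \ref{lm:level} does not require the clustering to stay fixed, which matters when clusters are empty. The local phase in \cite{TM} uses the claim that the clustering stays fixed near a stationary point, with distance measured only on centroids of nonempty clusters. This claim can fail. The dataset $X=\{-1,1,10,11\}$ with $k=3$ satisfies Assumption A. Take $m=1$ and $C^0=(0,\,2+\zeta,\,10.5)$ with $0<\zeta<\eta_1$. The second cluster is empty, and the other two centroids are exactly the means of a stationary clustering. With probability $\frac14$ the first sample is $-1$, and the second centroid then captures the point $1$. Such a seed exists for every $t_o$. Our proof covers these runs without special treatment.

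\section{Convergence analysis of stochastic $k$-means}
We first bound one step of the algorithm, then outline the proof of the main theorem, and finally state two complements. Throughout, we assume \eqref{eq:ours} and set
\[
\epsilon:=pc'-\tfrac12>0,\qquad \lambda:=\frac{\epsilon}{2K(c')^2}.
\]
Since $\eta_t\le1$, all centroids remain in $conv(X)$.

\subsection{One step in the presence of noise}
To first order, one step changes the cost by at most a multiple of $\eta_{t+1}\sqrt{g_t}$. The variance of this change is therefore controlled by $g_t$, just as the drift is. This lets the drift absorb the noise in an exponential moment.

\begin{lm}\label{lm:step}
For $t\ge0$ and $0<\mu\le\lambda N_{t+1}$,
\begin{gather}
E[\phi^{t+1}\mid F_t]\le E[\phi(C^{t+1},A^t)\mid F_t]\le\phi^t-2p\eta_{t+1}g_t+K\eta_{t+1}^2,\label{eq:mean}\\
E\big[e^{\mu(\phi^{t+1}-\phi^t)}\mid F_t\big]\le\exp\Big\{\mu\Big(-\frac{(1+\epsilon)g_t}{N_{t+1}}+K\eta_{t+1}^2\Big)\Big\}.\label{eq:mgf}
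\end{gather}
\end{lm}

\subsection{Proof sketch of the main theorem}
By \eqref{eq:mean}, the cost is a supermartingale up to summable errors. It therefore converges, and it can only settle where the gap gets arbitrarily small.

\begin{lm}\label{lm:limit}
Almost surely, $\sum_t\eta_{t+1}g_t<\infty$, $\liminf_tg_t=0$, and $\phi^t$ converges to a level $\phi^\infty$.
\end{lm}

A run with limit $v$ eventually stays below $v+\gamma$. There, Lemma \ref{lm:level} turns \eqref{eq:mgf} into a contraction for the rescaled error.

\begin{lm}\label{lm:rate}
Fix a level $v$ and an integer $T\ge0$. Let $U_t:=\lambda N_t(\phi^t-v)$ and
\[
H(v,T):=\{\phi^\infty=v,\ \text{and }\phi^s<v+\gamma\text{ for all }s\ge T\}.
\]
Then for all $t\ge0$,
\[
E\big[e^{|U_t|};H(v,T)\big]\le W_T:=e^{\lambda KN_T}+2+e^{\epsilon/2}.
\]
\end{lm}

For large $T$, the events $H(v,T)$ cover all but $\delta$ of the probability. Jensen's inequality then gives the rate. The rate in turn makes the drift of the centroids summable, so they converge too.

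\begin{thm}\label{thm:main}
Let $X$ be any finite dataset. Run stochastic $k$-means from any $C^0\subset conv(X)$, with any $m\ge1$, and with $c'>\frac1{2p}$ and $t_o\ge c'$.
\begin{enumerate}
\item Almost surely, $C^t$ converges to a limit $C^\infty$, and there is a stationary clustering $A^\infty$ such that $\phi(C^\infty)=\phi(A^\infty)$ and $c_r^\infty=\bar A_r^\infty$ for each nonempty cluster.
\item For every $\delta\in(0,1)$ there are disjoint events $G(A^*)\subset\{A^\infty=A^*\}$, indexed by the stationary clusterings, with
\[
Pr\{\cup_{A^*}G(A^*)\}\ge1-\delta,
\]
and an integer $T$ such that, whenever $Pr\{G(A^*)\}>0$, for all $t\ge0$,
\[
E\big[\,|\phi^t-\phi(A^*)|\ \big|\ G(A^*)\big]\le\frac{\ln\big(W_T/Pr\{G(A^*)\}\big)}{\lambda\,(t+t_o)}=O\Big(\frac1t\Big).
\]
\end{enumerate}
\end{thm}

\paragraph{Remark:}
The learning rate does not depend on $\delta$. The constant in the rate does, through the deterministic time $T$, for which we give no explicit bound. The statement in \cite{TM} also leaves its constant unspecified, and the local bound in its proof depends on the time at which the local phase begins.

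\subsection{Two complements}
Neither of the next two results is used for Theorem \ref{thm:main}. They recover further information from the original argument, and are proved in Appendix B.

The proof in \cite{TM}, and the statement in \cite{TM2}, also assert that the clustering eventually stops changing with probability at least $1-\delta$. This is true with probability one, despite the example in Section \ref{sec:levels}.

\begin{prop}\label{prop:freeze}
Under Assumption A, almost surely $A^t=A^\infty$ for all large $t$.
\end{prop}

On runs where a small gap does keep the clustering fixed, the constant can be made explicit.

\begin{prop}\label{prop:explicit}
Fix $\rho>0$, and let $R$ be the event that $A^{t+1}=A^t$ whenever $g_t\le\rho$. Put $\kappa:=\max\{1,\phi_{\max}/\rho\}$. If $a:=2pc'/\kappa>1$ and $t_o\ge2c'$, then for all $t\ge0$,
\[
E\big[\,|\phi^t-\phi^\infty|;R\,\big]\le\frac{(1+2pc')B}{t+t_o},\qquad
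B:=\max\Big\{t_o\phi_{\max},\frac{\kappa K(c')^2}{a-1}\Big\}.
\]
\end{prop}
For $\rho=\frac12r_{\min}\phi_{opt}$, these hypotheses follow from \eqref{eq:TM}. The event $R$ then contains the runs described in \cite{TM}, in which the gap exceeds $\rho$ throughout the global phase and the clustering is fixed afterwards.

\section{Discussion and open problems}
The rate comes from two properties: the cost is a minimum of finitely many quadratics, and each step contracts the active quadratic in expectation, up to a second-order error. Two questions remain. First, can $T$ be bounded explicitly for every dataset? This requires controlling how late the centroid of an empty cluster can capture a point. Second, what is the rate under the count-based learning rates of \cite{BB,Sculley}? Our proof uses a learning rate that is deterministic and common to all clusters.

{\small
\begin{thebibliography}{99}
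\bibitem{AJPT} F.~Atenas, A.~Jofr\'e, P.~P\'erez-Aros, and D.~Torregrosa-Bel\'en. A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka--\L ojasiewicz condition. arXiv:2608.05460, 2026.
\bibitem{BDF} A.~Balsubramani, S.~Dasgupta, and Y.~Freund. The fast convergence of incremental PCA. In \emph{NIPS}, 2013.
\bibitem{BB} L.~Bottou and Y.~Bengio. Convergence properties of the $k$-means algorithms. In \emph{NIPS}, 1994.
\bibitem{DK} S.~Dereich and S.~Kassing. Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes. arXiv:2102.09385, 2021.
\bibitem{Durrett} R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, 5th edition, 2019.
\bibitem{HLPR} N.~Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019. arXiv:1812.05217.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
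\bibitem{LP} G.~Li and T.~K. Pong. Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.}, 18, 2018. arXiv:1602.02915.
\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem{Sch} G.~Schwartzman. Mini-batch $k$-means terminates within $O(d/\epsilon)$ iterations. In \emph{ICLR}, 2023. arXiv:2304.00419.
\bibitem{Sculley} D.~Sculley. Web-scale $k$-means clustering. In \emph{WWW}, 2010.
\bibitem{SMD} G.~So, G.~Mahajan, and S.~Dasgupta. Convergence of online $k$-means. In \emph{AISTATS}, 2022. arXiv:2202.10640.
\bibitem{Tadic} V.~B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.}, 125, 2015. arXiv:0907.1020.
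\bibitem{TM} C.~Tang and C.~Monteleoni. Convergence rate of stochastic $k$-means. arXiv:1610.04900, 2016. Also in \emph{AISTATS}, PMLR 54:1495--1503, 2017.
\bibitem{TM2} C.~Tang and C.~Monteleoni. Convergence rate of stochastic $k$-means (an earlier version of \cite{TM}). arXiv:1611.05132, 2016.
\end{thebibliography}
}

\section{Appendix A: proof of Theorem \ref{thm:main}}
We use two standard results.
\begin{itemize}
\item Hoeffding's lemma \cite{Hoeffding}: if $|Z|\le b$, then $Ee^{sZ}\le\exp(sEZ+s^2b^2/2)$ for all real $s$.
\item Nonnegative supermartingales and $L^2$-bounded martingales converge almost surely to finite limits \cite{Durrett}.
\end{itemize}

\subsection*{Proofs leading to Theorem \ref{thm:main}}
\begin{proof}[\textbf{Proof of Lemma \ref{lm:level}}]
Let $C$ induce $A$. The level $\phi(A)$ is at most $\phi(C)<v+\gamma$, so it equals $v$ or is at most $v-\gamma$. Both claims follow from $g(C)=\phi(C)-\phi(A)$.
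\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:step}}]
Write $A=A^t$, $\eta=\eta_{t+1}$ and $u_r^t=\hat c_r-c_r^t$, so that $\|u_r^t\|\le D$. Given which of the $m$ draws fall in $A_r$, those draws are uniform on $A_r$. Hence, for a nonempty cluster,
\begin{equation}\label{eq:drift}
E[u_r^t\mid F_t]=p_r(\bar A_r-c_r^t),\qquad p_r:=1-(1-\tfrac{n_r}n)^m\in[p,1].
\end{equation}
By \eqref{eq:centroid},
\[
\phi^{t+1}\le\phi(C^{t+1},A)\le\phi^t+2\eta Z+K\eta^2,\qquad
Z:=\sum_rn_r\langle c_r^t-\bar A_r,u_r^t\rangle .
\]
By \eqref{eq:drift}, $E[Z\mid F_t]\le-pg_t$, which proves \eqref{eq:mean}. By Cauchy--Schwarz, $Z^2\le Kg_t$. Hoeffding's lemma now gives
\[
\ln E[e^{2\mu\eta Z}\mid F_t]\le-\mu\eta g_t(2p-2\mu\eta K)\le-\mu\,\frac{(1+\epsilon)g_t}{N_{t+1}},
\]
because $2\mu\eta K\le2\lambda c'K=\epsilon/c'$ and $2pc'=1+2\epsilon$. This proves \eqref{eq:mgf}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:limit}}]
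By \eqref{eq:mean},
\[
\phi^t+2p\sum_{s<t}\eta_{s+1}g_s+K\sum_{s>t}\eta_s^2
\]
is a nonnegative supermartingale, so it converges almost surely. Its middle term is then nondecreasing and bounded, and its last term tends to zero. Thus $\sum_t\eta_{t+1}g_t<\infty$ and $\phi^t$ converges. Since $\sum_t\eta_t=\infty$, we have $\liminf_tg_t=0$. Each $\phi^t-g_t$ lies in the finite set of levels, so $\phi^\infty$ does too.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:rate}}]
For $t\ge T$, let
\[
\Omega_t:=\{\phi^s<v+\gamma\text{ for }T\le s\le t\}\in F_t,\qquad \theta:=\epsilon/N_t .
\]
Note that $0<\theta<1$, since $\epsilon<c'\le t_o$. We have
\[
U_{t+1}=U_t+\lambda(\phi^t-v)+\lambda N_{t+1}(\phi^{t+1}-\phi^t).
\]
Apply \eqref{eq:mgf} with $\mu=\lambda N_{t+1}$, for which $\mu K\eta_{t+1}^2\le\theta/2$. On $\Omega_t$, Lemma \ref{lm:level} gives $g_t\ge\phi^t-v$, and so
\begin{align*}
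E[e^{U_{t+1}}\mid F_t]
&\le\exp\{U_t-\epsilon\lambda(\phi^t-v)+\theta/2\}\\
&=\exp\{(1-\theta)U_t+\theta/2\}\ \le\ (1-\theta)e^{U_t}+2\theta .
\end{align*}
The last step uses convexity and $e^{1/2}<2$. Since $\Omega_{t+1}\subset\Omega_t$, the numbers $w_t:=E[e^{U_t};\Omega_t]$ satisfy
\[
w_{t+1}\le(1-\theta)w_t+2\theta\le\max\{w_t,2\}.
\]
Also $H(v,T)\subset\Omega_t$ for $t\ge T$, and $U_t\le\lambda KN_T$ for $t\le T$. Therefore
$E[e^{U_t};H(v,T)]\le e^{\lambda KN_T}+2$ for all $t\ge0$.

For the other sign, fix $t$ and $\mu=\lambda N_t$. Iterating \eqref{eq:mgf} and dropping the gap terms gives, for all $s\ge t$,
\[
Ee^{\mu(\phi^s-\phi^t)}\le\exp\Big\{\mu K\sum_{i>t}\eta_i^2\Big\}\le e^{\lambda K(c')^2}=e^{\epsilon/2}.
\]
Letting $s\to\infty$, Fatou's lemma yields $E[e^{-U_t};\phi^\infty=v]\le e^{\epsilon/2}$. Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
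\emph{Part 1.} Since $\sqrt u\le e^u$, Lemma \ref{lm:rate} gives
\[
E\big[|\phi^t-v|^{1/2};H(v,T)\big]\le W_T(\lambda N_t)^{-1/2}.
\]
By Lemma \ref{lm:limit}, the countably many events $H(v,T)$ cover almost every run. Hence $\sum_t\eta_{t+1}|\phi^t-\phi^\infty|^{1/2}<\infty$ almost surely. For large $t$, the second claim of Lemma \ref{lm:level} gives
\[
\sqrt{g_t}\le|\phi^t-\phi^\infty|^{1/2}+\sqrt{2/\gamma}\;g_t .
\]
With Lemma \ref{lm:limit}, this shows $\sum_t\eta_{t+1}\sqrt{g_t}<\infty$ almost surely.

Split each increment $\eta_{t+1}u_r^t$ of a centroid into its conditional mean and a martingale difference. The conditional mean has norm at most $\eta_{t+1}\sqrt{g_t}$ by \eqref{eq:drift}, and is zero for an empty cluster, so these terms are summable. The differences have norm at most $2D\eta_{t+1}$, so their partial sums are bounded in $L^2$ and converge. Thus $C^t\to C^\infty$ almost surely.

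Since $\liminf_tg_t=0$, some labeled clustering equals $A^t$ along a subsequence on which $g_t\to0$. Let $A^\infty$ be the first such clustering in a fixed enumeration. Passing to the limit along the subsequence, $A^\infty$ assigns each point to a nearest centroid of $C^\infty$, and $c_r^\infty=\bar A_r^\infty$ for each nonempty cluster. So $A^\infty$ is stationary and $\phi^\infty=\phi(C^\infty)=\phi(A^\infty)$.

\emph{Part 2.} The events $H_T:=\{\phi^s<\phi^\infty+\gamma\text{ for all }s\ge T\}$ increase to an event of probability one. Choose $T$ with $Pr\{H_T\}\ge1-\delta$, and set
\[
G(A^*):=H_T\cap\{A^\infty=A^*\}.
\]
These events partition $H_T$ up to a null set. With $v=\phi(A^*)$ we have $G(A^*)\subset H(v,T)$. By Jensen's inequality and Lemma \ref{lm:rate},
\[
\lambda N_t\,E\big[|\phi^t-v|\ \big|\ G(A^*)\big]\le\ln E\big[e^{|U_t|}\ \big|\ G(A^*)\big]\le\ln\frac{W_T}{Pr\{G(A^*)\}}.\qedhere
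\]
\end{proof}

\section{Appendix B: proofs of the complements}
Here we use three more standard facts \cite{Durrett}. A nonnegative supermartingale $(M_s)_{s\ge t}$ satisfies $E[M_\tau\mid F_t]\le M_t$ for finite stopping times $\tau\ge t$. It also satisfies the maximal inequality $Pr\{\sup_sM_s\ge\rho\}\le EM_t/\rho$. Finally, L\'evy's zero--one law says that $Pr\{Q\mid F_t\}\to1_Q$ almost surely for any event $Q$ determined by the run. Applying it to $\cup_{s\ge T}Q_s$ for each $T$ shows:
\begin{equation}\label{eq:levy}
\text{if a.s.\ only finitely many $Q_t$ occur, then $Pr\{Q_t\mid F_t\}\to0$ a.s.}
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:freeze}}]
Call a time $t$ \emph{bad} if $g_t>\gamma/2$.

\emph{Step 1: almost surely, finitely many times are bad.}
For bad $t$, let $\tau$ be the next time that is not bad, which is finite by Lemma \ref{lm:limit}. Put $\sigma:=\sum_{t\le i<\tau}1/N_{i+1}$ and $\mu:=\lambda N_{t+1}$. If $N_t\ge1/(\lambda\gamma)$, then at each bad time $i\ge t$ the right side of \eqref{eq:mgf} is at most $\exp\{-\mu\gamma/(2N_{i+1})\}$. Optional stopping gives
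\[
E[\exp\{\mu(\phi^\tau-\phi^t+\gamma\sigma/2)\}\mid F_t]\le1 .
\]
Let $Q_t:=\{t\text{ is bad and }\phi^t-\phi^\tau\ge\gamma\sigma/4\}$. Since $\mu\sigma\ge\lambda$, Markov's inequality shows that $Pr\{Q_t\mid F_t\}\ge1-e^{-\lambda\gamma/4}$ at every large bad time.

On the other hand, each centroid moves at most $Dc'\sigma$ between times $t$ and $\tau$. By \eqref{eq:centroid} and Cauchy--Schwarz,
\[
\phi^t\le\phi(C^t,A^\tau)\le\phi^\tau+2c'\sigma\sqrt{Kg_\tau}+K(c'\sigma)^2 .
\]
As $t\to\infty$ along bad times, $\sigma\to0$ because $\sum_i\eta_{i+1}g_i<\infty$, and $g_\tau\to0$ by Lemma \ref{lm:level}. So only finitely many $Q_t$ occur, and \eqref{eq:levy} completes the step.

\emph{Step 2: late clusterings are centered.}
Call $A$ \emph{centered} if $\sum_{z\in A_r}(z-c_r^\infty)=0$ for every $r$. For $y\in X$ and an integer $J\ge0$, let $\tilde C^t$ be the centroids that would be reached from $C^t$ after $J$ batches consisting only of copies of $y$. Let $\tilde A^t$ be the clustering they induce. These batches have probability at least $n^{-mJ}$. So \eqref{eq:levy}, applied to the events $\{t+J\text{ is bad}\}$, gives $g(\tilde C^t)\le\gamma/2$ for large $t$.

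Since $\tilde C^t\to C^\infty$, Lemma \ref{lm:level} then gives $g(\tilde C^t)\to0$. There are finitely many possible cluster means, so $\tilde A^t$ is centered for large $t$. Almost surely this holds for every pair $(y,J)$. The case $J=0$ covers $A^t$ itself.

\emph{Step 3: if $x$ leaves cluster $r$ infinitely often, then $x=c_r^\infty$.}
Suppose $x\ne c:=c_r^\infty$. Take a subsequence of times with $x\in A_r^t\setminus A_r^{t+1}$ on which $A_r^t$ is a fixed set $P$. By Step 2, $P$ has mean $c$, so some $y\in P$ has $\langle x-c,y-c\rangle<0$. Put $\ell(z):=\langle z-c,y-c\rangle$, and choose $J$ with $J|\ell(x)|>2D^2$.

From $C^t$ to $\tilde C^t$ only centroid $r$ moves, since it owns $y$ and moves toward it. It ends at $c_r^t+h(y-c_r^t)$, where $h=(J+o(1))\eta_{t+1}$. Its squared distance to each $z\in X$ thus changes by $-2h(\ell(z)+o(1))$. For large $t$, cluster $r$ therefore loses no point with $\ell>0$ and gains no point with $\ell<0$.

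Cluster $r$ does lose $x$. Indeed, an actual step changes each squared distance by at most $2D^2\eta_{t+1}$, and $x\notin A_r^{t+1}$. Hence some $r'\ne r$ has
\[
\|x-c_{r'}^t\|^2\le\|x-c_r^t\|^2+4D^2\eta_{t+1}<\|x-\tilde c_r^t\|^2
\]
for large $t$, by the choice of $J$. It follows that $\sum_{z\in\tilde A_r^t}\ell(z)>\sum_{z\in P}\ell(z)=0$, contradicting Step 2.

\emph{Conclusion.} By Steps 2 and 3, for each $x$ the mean of the cluster containing $x$ is eventually constant. Any clustering that occurs infinitely often is centered and assigns points to nearest centroids of $C^\infty$, so it is stationary. By Assumption A, its nonempty clusters have distinct means. The means therefore determine the partition, which is eventually constant. It equals $A^\infty$, because $A^\infty$ occurs infinitely often.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:explicit}}]
Let $R_t\in F_t$ be the event that the condition defining $R$ holds at all times before $t$. Put $L_t:=\min\{\phi^t,\kappa g_t\}1_{R_t}$. We claim that
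\begin{equation}\label{eq:L}
E[L_{t+1}\mid F_t]\le\Big(1-\frac a{N_{t+1}}\Big)L_t+\frac{(a-1)B}{N_{t+1}^2}.
\end{equation}
Off $R_t$, both $L_t$ and $L_{t+1}$ vanish. On $R_t$ there are two cases.
\begin{itemize}
\item If $L_t=\kappa g_t$, then $g_t\le\rho$. Either $A^{t+1}=A^t$ or $L_{t+1}=0$, and in both cases $L_{t+1}\le\kappa[\phi(C^{t+1},A^t)-\phi(A^t)]$.
\item Otherwise $L_t=\phi^t$, $g_t\ge L_t/\kappa$, and $L_{t+1}\le\phi^{t+1}$.
\end{itemize}
In each case \eqref{eq:mean} gives \eqref{eq:L}, since $\kappa\ge1$ and $\kappa K(c')^2\le(a-1)B$.

Now $EL_t\le B/N_t$ by induction: $L_0\le B/t_o$, and for $N=N_{t+1}\ge a$,
\[
\Big(1-\frac aN\Big)\frac1{N-1}+\frac{a-1}{N^2}\le\frac1N .
\]
Also, by \eqref{eq:L}, $L_s+(a-1)B/N_s$ is a nonnegative supermartingale. The maximal inequality gives
\[
Pr\Big\{\sup_{s\ge t}L_s\ge\rho\Big\}\le\frac{aB}{\rho N_t}.
\]
On the part of $R$ outside this event, $g_s\le L_s<\rho$ for all $s\ge t$, so $A^s=A^t$ for all $s\ge t$. Lemma \ref{lm:limit} then gives $\phi^\infty=\phi(A^t)$, so that $|\phi^t-\phi^\infty|=g_t\le L_t$. Therefore
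\[
E\big[|\phi^t-\phi^\infty|;R\big]\le\frac B{N_t}+\phi_{\max}\frac{aB}{\rho N_t}\le\frac{(1+2pc')B}{N_t}.\qedhere
\]
\end{proof}

\end{document}
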